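# How Much Self-Loop Gain Does Security Allocation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the self-loop gains under which graph-theoretic sensor placement bounds the impact of a stealthy attack on one vertex. The network consists of $N$ scalar integrators with undirected unit-weight coupling. The existing design raises the gains until every vertex-to-vertex channel is minimum phase, but does not say how large they must be. First, we prove that the worst-case uniform gain for this design is $4^{N/15}$, up to constant factors. Graphs of maximum degree eight attain this order, and non-uniform gains do not lower the exponential rate. Next, we show that dominating sets need far less. All positive gains work when the maximum degree $\Delta$ is at most $11$. On any graph, a uniform gain of $\Delta/5$ gives an impact bound independent of the network size. In the worst case, a uniform gain linear in $\Delta$ is necessary even with two monitors. Finally, almost all gain vectors, however small, make the impact finite for every dominating set, although it may then be large.

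## I. Introduction

An adversary who excites the zero dynamics of a networked control system can drive some states far from equilibrium while the monitored states stay quiet. The output-to-output gain [2] measures the largest damage of such a stealthy attack. Nguyen, Teixeira, and Medvedev [1] reduced its finiteness to two graph conditions. For a known target, some monitor must be at least as close to the attack vertex as the target is. For unknown attack and target vertices, the monitors must form a dominating set.

Both conditions rest on a design step [1, Lem. 3], taken from [3, Lem. 4.4]. A common offset is added to the self-loop gains until all finite zeros are stable. This shows that suitable gains exist, but gives no estimate of them. Their size matters, since large gains load the actuators and overpower the coupling. Later work on this allocation problem changes the adversary, by bounding its energy [4] or by requiring nonnegative signals [5], and does not supply such an estimate.

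The zeros of consensus networks have been studied in their own right [6]–[8]. A unique path from input to output gives a minimum-phase channel [7]. Abad Torres and Roy [8] showed that a weak short path in parallel with a strong long path can create unstable zeros. Our exponential lower bound uses their mechanism, realized by complete bipartite layers like those in extremal results on shortest paths [10], [11]. To our knowledge, none of these works determines how far into the right half-plane the zeros of an unweighted network can lie.

In this paper, we ask how much gain the two graph conditions need. For undirected unit-weight networks with one attack vertex, the contributions are as follows.

1. The worst-case uniform gain required by the minimum-phase design, and by the first condition, is of order exactly $4^{N/15}$.
2. The dominating-set condition holds whenever all gains exceed $\max\{0,(\Delta-11)/10\}$, with an explicit bound on the impact.
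3. Linear growth in $\Delta$ is necessary in the worst case if the gains are uniform, or if the impact must be bounded independently of the network size.
4. The dominating-set condition holds for almost all gain vectors on every graph.

Section II states the problem. Sections III and IV treat the two conditions, Section V compares them on an example, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** $\mathcal G$ is a simple connected graph on a set $\mathcal V$ of $N\ge2$ vertices. It has adjacency matrix $A$ with entries in $\{0,1\}$, degrees $\Delta_i$, maximum degree $\Delta$, and Laplacian $L$. The vectors $e_i$ and $\mathbf 1$ are the unit and all-one vectors. We write $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$ and $\|y\|_T^2=\frac1T\int_0^T|y(t)|^2dt$. The ring $\mathcal{RH}_\infty$ consists of the proper real rational functions with no pole in $\mathbb C_+$. Finally,
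$$\Gamma=4^{N/15}.$$

## II. Problem Description

### A. Network under stealthy attacks

As in [1], an attack signal $\zeta\in\mathcal L_{2e}$ enters at a vertex $a$:
$$\dot x=-\bar Lx+e_a\zeta,\qquad x(0)=0,\qquad \bar L=L+\operatorname{diag}(\theta_1,\dots,\theta_N).$$
The gains $\theta_i$ are positive, with minimum $\underline\theta$ and maximum $\bar\theta$. They are *uniform* if they all equal one value $\theta$. The alarm thresholds satisfy $0<\underline\delta\le\delta_i\le\bar\delta$. For a nonempty monitor set $\mathcal M$ and a target $\rho\ne a$, the worst-case impact is
$$J_\rho(a,\mathcal M)=\sup\big\{\|x_\rho\|_T^2:\ T>0,\ \|x_m\|_T^2\le\delta_m\ \ \forall m\in\mathcal M\big\}.$$
All horizons are allowed, as in the dissipativity formulation of [1].

We call $\mathcal M$ *secure* if $J_\rho(a,\mathcal M)<\infty$ for all $a$ and all $\rho\neq a$. Under the positive beliefs of [1], this means that the defense cost is finite for every attack vertex. The two conditions of [1, Thms. 1 and 2] read as follows.

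- *Distance test:* for all $a,\rho,\mathcal M$, one has $J_\rho(a,\mathcal M)<\infty$ if, and only if, $\operatorname{dist}(a,\mathcal M)\le\operatorname{dist}(a,\rho)$.
- *Domination test:* a set $\mathcal M$ is secure if, and only if, it is dominating, that is, $\operatorname{dist}(a,\mathcal M)\le1$ for all $a$.

**Problem 1.** Determine how large the gains must be for each test to be valid.

### B. Frequency-domain description

Every principal submatrix $K$ of $\bar L$ is positive definite, and $e^{-Kt}$ is entrywise nonnegative. Hence, entrywise,
$$|(sI+K)^{-1}|\le K^{-1}\quad(s\in\mathbb C_+),\qquad (K+\omega I)^{-1}\ge0\quad(\omega\ge0).\tag{1}$$

Fix $a$. For $s\in\mathbb C_+$, let $h(s)$ be the unique vector with
$$h_a=1,\qquad \big((sI+\bar L)h\big)_i=0\quad(i\ne a).\tag{2}$$
It is a nonzero multiple of $(sI+\bar L)^{-1}e_a$, and $h_i\in\mathcal{RH}_\infty$ is the transfer function from $x_a$ to $x_i$. Evaluating (2) at an entry of largest modulus shows that $|h_i|\le1$. As $s\to\infty$, the function $s^{\operatorname{dist}(a,i)}h_i(s)$ tends to the number of shortest paths from $a$ to $i$.

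The invariant zeros in $\mathbb C_+$ of the channel from $a$ to $m$ are the zeros of $h_m$ there. The channel is *minimum phase* if there are none. The next lemma collects standard facts in the form that we need.

**Lemma 1.** Fix $a$, $\rho\neq a$, and $\mathcal M$.

(i) If $s\in\mathbb C_+$ and $\eta>\max_{m\in\mathcal M}|h_m(s)|$, then $J_\rho(a,\mathcal M)\ge\underline\delta\,|h_\rho(s)|^2/(2\eta^2)$.

(ii) If $h_\rho=\sum_{m\in\mathcal M}k_mh_m$ with $k_m\in\mathcal{RH}_\infty$, then $J_\rho(a,\mathcal M)\le\bar\delta\big(\sum_m\|k_m\|_\infty\big)^2$.

(iii) If $\operatorname{dist}(a,\mathcal M)\le1$ and the $h_m$, $m\in\mathcal M$, have no common zero in $\mathbb C_+$, then $J_\rho(a,\mathcal M)<\infty$.

(iv) $\mathbf 1^\top h(s)\ne0$ for all $s\in\mathbb C_+$.

*Proof:* See Appendix A. ∎

Letting $s\to+\infty$ in (i) shows that the "only if" part of each test holds for all gains. If every channel is minimum phase, then (ii), applied to $h_\rho/h_m$ for a nearest monitor $m$, validates both tests. This is the design of [1], and we now determine its cost.

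## III. The Gain Required by the Distance Test

**Theorem 1.** There is an absolute constant $C$ such that the following hold.

(a) On every $N$-vertex graph $\mathcal G$, every uniform gain $\theta\ge C\,4^{N/15}$ makes all channels minimum phase. The distance test is then valid.

(b) For every sufficiently large $N$, there is an $N$-vertex graph with $\Delta=8$ on which the distance test fails, and some channel has a zero with positive real part, whenever
$$\underline\theta+\sum_i(\theta_i-\underline\theta)\le\tfrac1{14}\,4^{N/15}.\tag{3}$$

The left side of (3) equals $\theta$ for uniform gains, and it never exceeds $N\bar\theta$. Non-uniform gains can therefore save at most a factor of order $N$ in the largest gain.

The proof of (a) compares numbers of walks. The matrix $B=\Delta I-L$ is the adjacency matrix of $\mathcal G$ with $\Delta-\Delta_i$ loops added at each vertex $i$. For $m\ne a$, put
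$$d=\operatorname{dist}(a,m),\qquad n_j=(B^{d+j})_{ma}.$$
Thus $n_j$ counts the walks that are $j$ steps longer than a shortest path, and $n_0\ge1$.

**Lemma 2.** For all $j\ge0$,
$$n_j\le N^{2j}3^{N/3}.\tag{4}$$
Moreover, there is an absolute constant $C_0\ge1$ such that
$$n_3\le C_0\big(\Gamma n_2+\Gamma^2n_1+\Gamma^3n_0\big).\tag{5}$$

*Proof:* See Appendix B. ∎

Inequality (5) is the main step. The elementary bound (4) suffices for $j\ge4$ because $3^5<4^4$, that is,
$$3^{N/3}=\beta^N\Gamma^4,\qquad\beta=(243/256)^{1/15}<1.\tag{6}$$

*Proof of Theorem 1:* Choose $C\ge2C_0$ such that $C\Gamma\ge2N^2$ and $C^4>4N^8\beta^N$ for all $N$. Let $s\in\mathbb C_+$, $z=s+\theta+\Delta$, and $\xi=\operatorname{Re}z$, so that $\xi\ge C\Gamma$. Since $|z|>\Delta$,
$$F:=z^{d+2}\,e_m^\top(sI+\bar L)^{-1}e_a=n_0z+n_1+\frac{n_2}{z}+\sum_{j\ge3}n_jz^{1-j}.$$
The first three terms have nonnegative real parts. Using $|z|\ge\xi$, we obtain
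$$|z|^2\operatorname{Re}F\ge\big(n_0\xi^3+n_1\xi^2+n_2\xi\big)-n_3-\sum_{j\ge4}n_j\xi^{3-j}.$$
By (5), $n_3$ is at most half of the bracket. By (4) and (6), the last sum is at most
$$2\xi^3\,\frac{N^83^{N/3}}{\xi^4}\le2\xi^3\,\frac{N^8\beta^N}{C^4}<\frac{\xi^3}2.$$
Hence $F\ne0$, and so $h_m(s)\ne0$. Since $h_a=1$, this proves (a). Part (b) is proved in Appendix C. ∎

**Remark 1.** A uniform gain only shifts $s$. Theorem 1 thus shows that the largest real part of a zero of an entry of $(sI+L)^{-1}$, over connected $N$-vertex graphs, is of order $4^{N/15}$. The base $4^{1/5}$ arises because a layer of $k$ vertices multiplies the number of long paths by $k$, while the competing shortest path takes one more vertex. The quantity $k^{1/(k+1)}$ is largest at $k=4$. The cube root arises because the long paths need three extra steps to turn the phase by $\pi$ inside the right half-plane.

## IV. The Gain Required by the Domination Test

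### A. A sufficient gain

A dominating set has a monitor at or next to the attack vertex. It is therefore enough to control the channels between adjacent vertices.

**Theorem 2.** Suppose that $\kappa:=(\Delta-1)/(1+\underline\theta)<10$. Then every channel between adjacent vertices is minimum phase. Moreover, for every dominating set $\mathcal M$ and all $a\ne\rho$,
$$J_\rho(a,\mathcal M)\le\bar\delta\left[1+\frac{15}{10-\kappa}\left(3\kappa+\frac{1+\bar\theta}{1+\underline\theta}\right)\right]^2.\tag{7}$$
In particular, the domination test is valid for all positive gains if $\Delta\le11$. On any graph, a uniform gain $\theta\ge\Delta/5$ gives $J_\rho(a,\mathcal M)\le49^2\,\bar\delta$ for all dominating sets.

*Proof:* See Appendix D. ∎

### B. A matching lower bound

A dominating set $\{m\}$ with one vertex is secure for all gains. Indeed, $h_m(s)=0$ and row $m$ of (2) would give $\mathbf 1^\top h(s)=0$, contrary to Lemma 1(iv). With two monitors, the situation changes.

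**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every sufficiently large $N$, there is an $N$-vertex graph that has exactly one dominating set $\mathcal M$ with $|\mathcal M|\le2$, and has vertices $a\neq\rho$ such that
$$J_\rho(a,\mathcal M)\ge\frac{\underline\delta}2\left(\frac{cN}{\bar\theta-\underline\theta}-1\right)^2\qquad\text{whenever }\bar\theta\le cN.\tag{8}$$
For uniform gains $\theta\le cN$, this means $J_\rho(a,\mathcal M)=\infty$.

*Proof:* See Appendix E. ∎

With a budget of two sensors and a uniform gain at most $cN$, the Stackelberg game of [1] on this graph has infinite value, although a dominating set is available. Some hypothesis on the gains is therefore essential in [1, Thm. 2]. Since $\Delta<N$, the linear order in Theorem 2 cannot be improved. By (8), non-uniform gains also need $\bar\theta$ of order $\Delta$ if the impact is to stay bounded as these graphs grow.

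### C. Arbitrarily small gains

If only finiteness is required, unequal gains can replace large ones. Classical genericity results on invariant zeros [9] vary all nonzero entries of the system matrices. Here the coupling is fixed and only the diagonal varies.

**Theorem 4.** For every graph $\mathcal G$, there is a nonzero polynomial $\Phi$ with rational coefficients such that the domination test is valid whenever $\Phi(\theta_1,\dots,\theta_N)\ne0$. In particular, for every $\varepsilon>0$, it is valid for almost all gains in $(0,\varepsilon)^N$.

*Proof:* Suppose that a dominating set $\mathcal M$ is not secure. By Lemma 1(iii), there are $a$ and $s\in\mathbb C_+$ such that $h=h(s)$ vanishes on $\mathcal M$. Let $S\ni a$ be the support of $h$, and put $Z=\mathcal V\setminus S\supseteq\mathcal M$. The rows of (2) in $Z$ give $A_{ZS}h_S=0$.

By domination, the $0/1$ matrix $A_{ZS}$ has no zero column. If it had rank one, each of its nonzero rows would be all ones. This would give $\mathbf 1^\top h=0$, contrary to Lemma 1(iv). So its rank is at least two, and the affine space
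$$\mathcal X=\{x\in\mathbb C^S: A_{ZS}x=0,\ x_a=1\}$$
has dimension at most $|S|-3$. This space is defined over $\mathbb Q$ and contains $h_S$, which has no zero entry.

The remaining rows of (2) state that, at $x=h_S$,
$$\theta_i=\frac{(A_{SS}x)_i}{x_i}-\Delta_i-s\qquad(i\in S\setminus\{a\}).$$
The right sides are $|S|-1$ rational functions on $\mathcal X\times\mathbb C$, which has dimension at most $|S|-2$. They therefore satisfy a nonzero polynomial relation over $\mathbb Q$ that depends only on $\mathcal G$, $a$, and $S$. Let $\Phi$ be the product of these polynomials over the finitely many pairs $(a,S)$ that can occur. ∎

## V. Example

Consider the graph of Appendix C with $d=58$. It has $N=299$ and $\Delta=8$, and it contains $4^{60}$ paths of length $61$ alongside a single shortest path of length $58$. The estimates of Appendix C apply at this size. They show that the distance test fails for every uniform gain up to $10^{11}$, so the minimum-phase design needs a larger gain.

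Now take $\theta_i=0.5$ and $\delta_i=1$, the values simulated in [1]. Then $\kappa=14/3$, and (7) gives $J_\rho(a,\mathcal M)<1900$ for every dominating set and every attack. On this graph, the main conclusion of [1] holds with a gain eleven orders of magnitude below the one that its proof requires.

## VI. Conclusion

For undirected unit-weight networks attacked at one vertex, we determined the worst-case order of the uniform gain behind each graph condition of [1]. It is $4^{N/15}$ for the distance test and linear in $\Delta$ for the domination test. For the domination test, arbitrarily small generic gains also give finite impact.

The constants were not optimized, and the degree bound $11$ is not claimed to be sharp. Theorem 4 gives no upper bound on the impact. It remains open whether gains in $(0,1]$ can always keep the impact of all dominating sets polynomial in $N$. By (8), such a polynomial would have degree at least two.

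## Appendix A. Proof of Lemma 1

(i) Write $(sI+\bar L)h(s)=ge_a$. The complex input $ge^{st}$ produces $x(t)=h(s)e^{st}-e^{-\bar Lt}h(s)$. The second term is square integrable and $e^{st}$ is not. Hence $\|x_i\|_T/\|e^{s\cdot}\|_T\to|h_i(s)|$ as $T\to\infty$.

Scale the input by $\sqrt{\underline\delta}/(\eta\|e^{s\cdot}\|_T)$. For large $T$, its real and imaginary parts are both stealthy. One of them produces at least half of the energy at $\rho$.

(ii) The signal $x_\rho$ is the sum of the outputs of the causal filters $k_m$ driven by $x_m$. Thus $\|x_\rho\|_T\le\sum_m\|k_m\|_\infty\|x_m\|_T$ for every $T$.

(iii) If $a\in\mathcal M$, apply (ii) with $k_a=h_\rho$. Otherwise, the functions $(s+1)h_m$ lie in $\mathcal{RH}_\infty$. They have no common zero in $\mathbb C_+$, and the one belonging to a neighbor of $a$ is nonzero at infinity. By the Bézout identity in $\mathcal{RH}_\infty$ [12], there are $b_m\in\mathcal{RH}_\infty$ with $\sum_mb_m(s+1)h_m=1$. Apply (ii) with $k_m=(s+1)h_\rho b_m$.

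(iv) At $s=0$, we have $h\ge0$ and $h_a=1$. For $s\neq0$, we use a continuous Eneström–Kakeya argument. Since $\mathbf 1^\top\bar L=(\theta_1,\dots,\theta_N)$, the function $\phi(t)=\mathbf 1^\top\bar Le^{-\bar Lt}e_a$ is a probability density on $[0,\infty)$. Its Laplace transform satisfies $|\hat\phi(s)|<1$ on $\mathbb C_+\setminus\{0\}$. Therefore $s\mathbf 1^\top(sI+\bar L)^{-1}e_a=1-\hat\phi(s)\neq0$. ∎

## Appendix B. Proof of Lemma 2

Consider a walk of length $d+j$ from $a$ to $m$. For $i=1,\dots,d$, mark the first step that ends at distance $i$ from $a$. The unmarked steps have $\binom{d+j}{j}\le N^j$ possible positions and at most $\Delta^j\le N^j$ possible choices. The endpoints of the marked steps lie in disjoint distance classes. Since $k\le3^{k/3}$ for integers $k\geq0$, they have at most $3^{N/3}$ choices. This proves (4).

By (4), it suffices to prove (5) for large $N$. We may also assume that
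$$n_3\ge\Gamma^rn_{3-r}\qquad(r=1,2,3),\tag{9}$$
since otherwise (5) is immediate. The proof has three steps.

*Step 1: For most walks, each vertex can occur at only one time.* Let
$$w(v,t)=(B^t)_{av}(B^{d+3-t})_{vm}$$
be the number of walks of length $d+3$ from $a$ to $m$ that are at $v$ at time $t$. Call $(v,t)$ *heavy* if $w(v,t)\ge n_3/(6N^2)$. There are at most $3N^2$ pairs $(v,t)$. So the family $\mathcal F$ of walks that use only heavy pairs satisfies $|\mathcal F|\ge n_3/2$.

For $r\ge1$, regrouping the four factors gives
$$w(v,t)\,w(v,t+r)\le(B^{d+3-r})_{am}(B^{d+3+r})_{am}.$$
The right side vanishes if $r>3$. If $r\le3$, then (9) gives $n_{3-r}\le n_3/\Gamma$ and $n_3\ge\Gamma^3$. With (4) and (6), we get
$$n_{3-r}\,n_{3+r}\le\frac{n_3}{\Gamma}\,N^{12}\beta^N\Gamma^4\le N^{12}\beta^Nn_3^2.$$
For large $N$, this is less than $n_3^2/(36N^4)$. Hence each vertex is heavy for at most one time. In particular, every member of $\mathcal F$ is a simple path.

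*Step 2: Every path in $\mathcal F$ has a detour with few alternatives.* Fix a shortest path $P=(p_0,\dots,p_d)$ from $a$ to $m$. Let $S_t$ be the set of vertices outside $P$ that are heavy at time $t$. These sets are disjoint, so $\sum_t|S_t|\le N-d-1$. For a set $\mathcal T$ of times, put
$$g(\mathcal T)=\prod_{t\in\mathcal T}4^{(|S_t|+1)/5}.$$

A visit of a walk to $p_i$ is a *record* if no $p_{i'}$ with $i'\ge i$ was visited earlier. The records cut a path $\gamma\in\mathcal F$ into segments. A segment from $p_i$ to $p_{i'}$ has $i'>i$ and length $i'-i+r$, where $r\ge0$ is its *excess*. It is a *detour* if $r>0$. The excesses sum to $3$.

Suppose that a detour meets $P$ at an interior vertex $p_{i''}$, $\tau$ steps after its start $p_i$. Then $i''<i$ and $\tau\ge i-i''$. The rest of the detour has length at least $i'-i''$, so $3\ge r\ge\tau+i-i''$. This forces $i''=i-1$ and $\tau\le2$. Thus the interior vertex at time $t$ lies in $S_t$, except that $p_{i-1}$ is also possible at the first two interior times.

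Every integer $k\ge0$ satisfies $k\le4^{(k+1)/5}$ and $k+1\le2\cdot4^{(k+1)/5}$. Consequently, a detour with prescribed endpoints and prescribed set $\mathcal T$ of interior times can be filled in at most $4g(\mathcal T)$ ways.

Let $\ell$ be the number of steps of $\gamma$ outside its detours, and put $q=4^{-1/15}$. The detours have at most $d+2-\ell$ interior times in total. Hence
$$\prod_{\text{detours}}g(\mathcal T)\le4^{(N+1-\ell)/5}=(\Gamma q^{\ell-1})^3.$$
Since the excesses sum to $3$, some detour, of excess $r$, satisfies
$$g(\mathcal T)\le(\Gamma q^{\ell-1})^r\le2\Gamma^rq^\ell.\tag{10}$$

*Step 3: Shortcutting that detour.* Replace the first detour satisfying (10) by the piece of $P$ between its endpoints. The result is a walk $\gamma'$ counted by $n_{3-r}$. Its records are those of $\gamma$ together with the inserted vertices. So its detours are the remaining detours of $\gamma$, of which there are at most two.

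Removing these detours from $\gamma'$ leaves at most three intervals of steps. The inserted piece lies in one of them, with at most $\ell$ steps of that interval on either side. Given $r$, $\ell$, and $\gamma'$, the piece therefore has at most $3(\ell+1)^2$ possible positions.

A position determines the endpoints of the removed detour and its set $\mathcal T$. By (10), each position comes from at most $8\Gamma^rq^\ell$ paths $\gamma$. Therefore
$$\frac{n_3}2\le|\mathcal F|\le24\sum_{\ell\ge0}(\ell+1)^2q^\ell\ \sum_{r=1}^3\Gamma^rn_{3-r}.$$
The series in $\ell$ converges, which proves (5). ∎

## Appendix C. Proof of Theorem 1(b)

A *chain* of length $k$ and width $b$ consists of $k$ layers of $b$ vertices. Consecutive layers are completely joined, the first layer is joined to $a$, and the last layer is joined to $m$.

Connect $a$ and $m$ by a thin chain, with $(k,b)=(d-1,1)$, and by a wide chain, with $(k,b)=(d+2,4)$. This uses $5d+9$ vertices. Attach to $a$ a pendant path with at most four vertices to reach $N$. Then $\Delta=8$, $\operatorname{dist}(a,m)=d$, and
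$$W:=4^{d+2}\ge4^{(N-3)/5}.$$
The left side of (3) is therefore at most $W^{1/3}/10$.

Put $z=s+\underline\theta$ and $q_v=\Delta_v+\theta_v-\underline\theta\ge0$. We consider $z$ in the disk
$$z=W^{1/3}\xi,\qquad|\xi-e^{\mathrm i\pi/3}|\le\tfrac14.$$
There, $\operatorname{Re}z\ge W^{1/3}/4>\underline\theta$, so $\operatorname{Re}s>0$.

Set $x_a=1$ and $x_m=0$, and solve $((sI+\bar L)x)_v=0$ at all other vertices. In either chain, let $X_t$ be the sum of $x$ over layer $t$, with $X_0=1$ and $X_{k+1}=0$. Then
$$X_t=g_t(X_{t-1}+X_{t+1}),\qquad g_t=\sum_{v\in\text{layer }t}\frac1{z+q_v}.$$
Hence $X_t=\alpha_tX_{t-1}$, where $\alpha_{k+1}=0$ and $\alpha_t=g_t/(1-g_t\alpha_{t+1})$. We have $|g_t|\le4/|z|$, and induction gives $|\alpha_t|\le8/|z|$ once $|z|\geq8$. It follows that
$$X_k=\big(1+O(N/|z|^2)\big)\prod_tg_t.$$

Each $zg_t/b$ is an average of the numbers $z/(z+q_v)$. These have modulus at most $1$ and differ from $1$ by at most $q_v/|z|$. Telescoping the product gives $X_k=(b/z)^k(1+\epsilon)$, where $\epsilon$ is analytic on the disk and
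$$|\epsilon|\le\frac{8N+W^{1/3}/10}{\frac34W^{1/3}}+O\!\left(\frac N{|z|^2}\right)<\frac16$$
for large $N$.

The equation at $m$ holds when the two values $X_k$ sum to zero, that is, when
$$\xi^3(1+\epsilon_{\rm thin})+(1+\epsilon_{\rm wide})=0.$$
On the boundary of the disk,
$$|\xi^3+1|\ge\tfrac14\big(\sqrt3-\tfrac14\big)^2>\tfrac12>\tfrac16\big((\tfrac54)^3+1\big)\ge|\xi^3\epsilon_{\rm thin}+\epsilon_{\rm wide}|.$$
By Rouché's theorem, the equation has a root in the disk. At this root, $x$ satisfies (2), so $x=h(s)$ and $h_m(s)=0$.

Since $X_k\ne0$ in the wide chain, some vertex $\rho$ in its last layer has $h_\rho(s)\ne0$. Lemma 1(i) gives $J_\rho(a,\{m\})=\infty$, although $\operatorname{dist}(a,\rho)=d+1>\operatorname{dist}(a,m)$. ∎

## Appendix D. Proof of Theorem 2

If $a\in\mathcal M$, then (7) follows from $|h_\rho|\le1$ and Lemma 1(ii). So let $m$ be a neighbor of $a$, and put $\mathcal I=\mathcal V\setminus\{a,m\}$. Let $K=\bar L_{\mathcal I\mathcal I}$, and let $u$ and $v$ be the indicator vectors of the neighbors of $a$ and of $m$ in $\mathcal I$. Define
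$$\mu=(sI+K)^{-1}u,\qquad\nu=(sI+K)^{-1}v,$$
$$f=1+v^\top\mu,\qquad Y=s+\Delta_m+\theta_m-v^\top\nu.$$
Then (2) becomes
$$h_{\mathcal I}=\mu+\nu h_m,\qquad Yh_m=f.\tag{11}$$

The vector $K\mathbf 1=u+v+(\theta_i)_{i\in\mathcal I}$ is entrywise at least $(1+\underline\theta)u$ and at least $(1+\underline\theta)v$. Hence, by (1),
$$|\mu_i|,\,|\nu_i|\le\frac1{1+\underline\theta}\ \text{ on }\mathbb C_+,\qquad u^\top K^{-1}u,\ v^\top K^{-1}v\le\kappa.\tag{12}$$

*Step 1: The function $f$ has no zero in $\mathbb C_+$.* For $y\geq0$, define
$$\psi(y)=\frac{y(y+1)}{y^2+1}-\frac{y(9y+75)}{10(y+2)^2}.$$
With $D=(y^2+1)(y+2)^2$, expansion gives
$$D(1-10\psi)=y(29y^2-66y+39)+4,$$
$$D(1+10\psi)=(y^2-8y+2)^2+y^2(y^2-5y+8)+y.$$
The quadratics $29y^2-66y+39$ and $y^2-5y+8$ have negative discriminants. Hence $|\psi|\le1/10$.

For $\lambda,\omega>0$, we have
$$(\operatorname{Re}-\operatorname{Im})\frac1{\lambda+\mathrm i\omega}=\frac{\lambda+\omega}{\lambda^2+\omega^2}=\frac{9}{10(\lambda+2\omega)}+\frac{57\omega}{10(\lambda+2\omega)^2}+\frac{\psi(\lambda/\omega)}{\lambda}.$$
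Apply this identity to the symmetric matrix $K$. By (1), the first two terms become entrywise nonnegative matrices. The third is controlled by the Cauchy–Schwarz inequality and (12):
$$\operatorname{Re}f(\mathrm i\omega)-\operatorname{Im}f(\mathrm i\omega)\ge1+v^\top K^{-1/2}\psi(K/\omega)K^{-1/2}u\ge1-\frac\kappa{10}>0.$$

Moreover, $f(0)\ge1$, $f(\infty)=1$, and $f(-\mathrm i\omega)=\overline{f(\mathrm i\omega)}$. So the Nyquist curve of $f$ avoids $(-\infty,0]$. By the argument principle, $f$ has no zero in $\mathbb C_+$, and by (11) neither does $h_m$. On the imaginary axis,
$$|f|\ge\frac{1-\kappa/10}{\sqrt2}\ge\frac{10-\kappa}{15}.$$

*Step 2: The impact bound.* Take $m\in\mathcal M$. The case $\rho=m$ is trivial. For $\rho\in\mathcal I$, (11) gives $h_\rho=kh_m$ with $k=\nu_\rho+\mu_\rho Y/f$.

Row $\rho$ of $(sI+K)\mu=u$ and (12) give, on $\mathbb C_+$,
$$|(s+1+\underline\theta)\mu_\rho|\le|(s+\Delta_\rho+\theta_\rho)\mu_\rho|\le1+\kappa.$$
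Also,
$$|Y-(s+1+\underline\theta)|\le\theta_m-\underline\theta+2(\Delta-1).$$
Combining these two bounds with (12), we obtain
$$|\mu_\rho Y|\le3\kappa+\frac{1+\bar\theta}{1+\underline\theta}.$$
Thus $k\in\mathcal{RH}_\infty$, and $\|k\|_\infty$ is at most the bracket in (7). Lemma 1(ii) yields (7).

Finally, $\Delta\le11$ implies $\kappa<10$, and $\theta\ge\Delta/5$ implies $\kappa<5$. ∎

## Appendix E. Proof of Theorem 3

*Step 1: The graph.* Let $\ell$, $b$, and $n$ be positive integers, and put $k=2\ell$. Start from the complete $b$-ary tree of depth $k$ with root $a$. Replace each non-root node by a block of $2n$ nonadjacent vertices, and each edge by a complete bipartite graph. Let $V_t$ be the set of vertices at depth $t$. Put $c_t=2$ if $t=0$ or $\ell\le t<2\ell$, and $c_t=1$ otherwise.

Add two vertices $m_1$ and $m_2$. If $c_t=2$, join all of $V_t$ to both. If $c_t=1$, join half of $V_t$ to $m_1$ and the other half to $m_2$. Finally, attach at least two leaves to each of $m_1$ and $m_2$. The leaves force $\mathcal M=\{m_1,m_2\}$ to be the only dominating set with at most two vertices.

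*Step 2: A common zero far to the right.* We look for a vector $x$ that vanishes on $\mathcal M$ and on the added leaves, equals $X_t/|V_t|$ on $V_t$, and has $X_0=1$. The equations $((s_0I+L)x)_i=0$ for $i\ne a$ reduce to
$$\big(s_0+c_t+\beta_t+2nb\,\mathbb 1_{t<k}\big)X_t=2nbX_{t-1}+2nX_{t+1}\qquad(1\le t\le k),\tag{13}$$
$$\sum_{t=0}^kc_tX_t=0.\tag{14}$$
Here $X_{k+1}=0$, $\beta_1=1$, and $\beta_t=2n$ for $t\ge2$. Both monitors impose the same equation (14).

Put $s_0=2nb\sigma$ and divide (13) by $2nb$. For every $n$, the coefficients are then within $2/b$ of those of the triangular system
$$(\sigma+\mathbb 1_{t<k})X_t=X_{t-1}.$$
With $y=1/(1+\sigma)$, this system has the solution $X_t=y^t$ for $t<k$ and $X_k=y^k/(1-y)$. The left side of (14) becomes
$$\Psi_\ell(\sigma)=\frac{2-y+y^\ell-y^{2\ell}}{1-y}.$$

Put $\sigma=\tau/\ell$. As $\ell\to\infty$, the numerator converges locally uniformly to $1+e^{-\tau}-e^{-2\tau}$. This limit vanishes at $\tau=\ln\frac{1+\sqrt5}2+\mathrm i\pi$, which has positive real part. By Hurwitz's theorem, we may fix $\ell$ such that $\Psi_\ell$ has a zero in the open right half-plane. Fix a closed disk $U$ around this zero, contained in the open right half-plane, with no zero of $\Psi_\ell$ on its boundary.

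As $b\to\infty$, the solution of (13) converges to that of the triangular system, uniformly in $\sigma\in U$ and in $n$. By Rouché's theorem, we may fix $b$ such that (13)–(14) have a solution with $\sigma\in U$ for every $n$.

Given a large $N$, take $n$ as large as possible and use the remaining vertices as leaves. Since $\ell$ and $b$ are now fixed, $\operatorname{Re}s_0\ge cN$ for an absolute constant $c>0$.

*Step 3: The impact.* Choose $\rho\ne a$ to maximize $|x_\rho|$. By (14) and $X_0=1$, we have $x_\rho\ne0$. Suppose that $\bar\theta\le cN$. Put
$$s=s_0-\underline\theta\in\mathbb C_+,\qquad\varepsilon=\frac{\bar\theta-\underline\theta}{cN}<1.$$
The vector $w=h(s)-x$ satisfies $w_a=0$ and
$$\big((s_0I+L)w\big)_i+(\theta_i-\underline\theta)w_i=-(\theta_i-\underline\theta)x_i\qquad(i\ne a).$$
At an entry of $w$ of largest modulus, this gives $cN\|w\|_\infty\le(\bar\theta-\underline\theta)|x_\rho|$. Hence
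$$\max_{m\in\mathcal M}|h_m(s)|\le\varepsilon|x_\rho|,\qquad|h_\rho(s)|\ge(1-\varepsilon)|x_\rho|.$$
Lemma 1(i) now yields (8). For uniform gains, $\varepsilon=0$ and the impact is infinite. ∎
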